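\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{dsfont}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}[1]{\operatorname{Tr}\!\left[#1\right]}
\newcommand{\Supp}{\operatorname{supp}}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rcg}{\rho_{\operatorname{cg}}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Observational entropy and the law of large numbers:\\ an elementary proof of the recovery inequality and its converse}
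\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a measurement with finitely many outcomes on a finite-dimensional quantum system, Buscemi, Schindler, and \v{S}afr\'anek bounded the gap between observational and von Neumann entropy from both sides. The lower bound is the relative entropy between the true and the coarse-grained state, and the upper bound is a function of their trace distance. We give a short, self-contained proof of both bounds in their original generality. The lower bound follows from the classical weak law of large numbers: if it failed, many copies of the state would pass each of two almost mutually exclusive tests with probability close to one. The upper bound follows from $\ln t\le t-1$ and a comparison state due to Berta \emph{et al}. The proof does not use operator concavity or monotonicity of the logarithm, integral representations, data processing, or the Fannes--Audenaert inequality.
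\end{abstract}

\section{Introduction}

An observer with limited measuring devices should assign more entropy to a system than one who can measure anything. Von Neumann made this idea precise for quantum systems in 1929~\cite{vonNeumann} (see also~\cite{wehrl}). In its modern form, valid for general measurements, the resulting quantity is called observational entropy~\cite{SDA,safranek-thingna}. It depends on a state $\rho$ and on a measurement, or coarse-graining, $\C$, and is denoted by $S_\C(\rho)$.

Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS} related the excess of $S_\C(\rho)$ over the von Neumann entropy $S(\rho)$ to the coarse-grained state $\Rcg$, which the observer infers from the outcome statistics. Their main result (Theorem~3 of~\cite{BSS}) is that, in dimension $d$,
\begin{equation}\label{eq:intro}
D(\rho\|\Rcg)\;\le\; S_\C(\rho)-S(\rho)\;\le\; T\ln(d-1)+h(T)\;,
\end{equation}
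where $D$ is the quantum relative entropy, $T$ is the trace distance between $\rho$ and $\Rcg$, and $h$ is the binary entropy. They derived the lower bound from the recoverability theorem of Sutter, Berta, and Tomamichel~\cite{SBT}, applied to many copies, together with the Hiai--Petz theorem~\cite{hiai-petz}. For the upper bound they combined monotonicity of the quantum relative entropy with the Fannes--Audenaert inequality~\cite{fannes,audenaert}.

A shorter route to the lower bound has since been noticed. Rossetti, Mancini, Winter, and Schindler remark, after Lemma~12 of~\cite{RMWS}, that it also follows from operator convexity. Indeed, one can apply the operator Jensen inequality~\cite{davis,choi} to the logarithm, as Buscemi, Das, and Wilde did for the entropy gain of positive maps~\cite[Theorem~1]{BDW}. This is the simplest earlier proof that we know. Its work is done by the quoted inequality, however, which for measurements turns out to be a restatement of the bound to be proved (see Theorem~\ref{thm:equivalence} below).

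Here we prove~\eqref{eq:intro} directly from the definitions. The idea is that the lower bound compares the means of two classical random variables, one obtained by measuring $\C$ and the other by measuring the observable $\ln\Rcg$. On many copies of the system, both sample means become predictable. If they came in the wrong order, the two predictions would be incompatible. To see this it suffices to drop some terms from a sum of positive operators.

Two ingredients are borrowed. The strategy of deriving quantum entropy inequalities from the law of large numbers is that of Bjelakovi\'c and Siegmund-Schultze~\cite{BS}, who prove the quantum Stein lemma and deduce data processing from it. One of our two tests is a one-sided version of their typical projector. Our contribution is to confront it with a test built from the coarse-graining itself, so that neither Stein's lemma nor data processing is needed. For the upper bound we use the comparison state of Berta, Costa Rico, Kossmann, Lami, and Zeiss~\cite{BCKLZ}, together with their way of estimating against it. We apply these directly to the observational entropy, where the estimates reduce to scalar inequalities.

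Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:main} contains the complete proof of~\eqref{eq:intro}, stated as Theorem~\ref{thm:main}. Section~\ref{sec:interpretation} and Appendix~\ref{app:equivalence} serve only to compare this proof with the one based on Jensen's inequality.

\section{Definitions and notation}\label{sec:notation}

Throughout, the Hilbert space has finite dimension $d\ge2$. A state is an operator $\rho\ge0$ of unit trace, not necessarily invertible. Logarithms are natural, and a logarithmic term whose coefficient vanishes is read as zero. We write $S(\rho):=-\tr{\rho\ln\rho}$ and $h(t):=-t\ln t-(1-t)\ln(1-t)$.

The \emph{relative entropy} of two states is $D(\rho\|\sigma):=\tr{\rho\ln\rho}-\tr{\rho\ln\sigma}$ if $\Supp(\rho)\subseteq\Supp(\sigma)$, and $+\infty$ otherwise. Their \emph{trace distance} is $T(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$. Since $\rho-\sigma$ is traceless, its positive and negative parts both have trace $T(\rho,\sigma)$. Consequently,
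\begin{equation}\label{eq:width}
\tr{(\rho-\sigma)X}\le T(\rho,\sigma)\,(\beta-\alpha)\qquad\text{whenever}\quad\alpha\one\le X\le\beta\one\;.
\end{equation}

A \emph{coarse-graining} $\C$ is a quantum measurement with finitely many outcomes. It enters only through its positive operator-valued measure (POVM), that is, a family of operators $\Pi_i\ge0$ with $\sum_i\Pi_i=\one$. We discard any $\Pi_i$ that is zero. The $\Pi_i$ need not be projectors, and they need not commute with each other or with $\rho$.

From probability theory we need only the weak law of large numbers, in its simplest case. If $X_1,X_2,\dots$ are independent and identically distributed, take finitely many real values, and have mean $m$, then $\Pr\big[\,|\frac1n\sum_{k=1}^nX_k-m|\le\delta\,\big]\to1$ for every $\delta>0$.

\section{The recovery inequality and its converse}\label{sec:main}

Both objects of interest are built from the same list of numbers.

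\begin{definition}[Observational entropy and coarse-grained state~\cite{safranek-thingna,BSS}]
Given a state $\rho$ and a coarse-graining $\C$, define the probabilities, the volumes, and their ratios by
\begin{equation*}
p_i:=\tr{\Pi_i\rho}\;,\qquad V_i:=\tr{\Pi_i}\;,\qquad r_i:=p_i/V_i\;.
\end{equation*}
The observational entropy and the coarse-grained state are, respectively,
\begin{equation}\label{eq:defs}
S_\C(\rho):=-\sum_ip_i\ln r_i\;,\qquad\Rcg:=\sum_ir_i\,\Pi_i\;.
\end{equation}
\end{definition}

\begin{framed}
\begin{theorem}[Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS}]\label{thm:main}
Let $\rho$ be any state in finite dimension $d\ge2$, let $\C$ be any coarse-graining, and put $T:=T(\rho,\Rcg)$. Then
\begin{align}
S_\C(\rho)-S(\rho)&\ge D(\rho\|\Rcg)\;,\label{eq:lower}\\
S_\C(\rho)-S(\rho)&\le T\ln(d-1)+h(T)\;.\label{eq:upper}
\end{align}
\end{theorem}
\end{framed}

\begin{remark}\label{rem:domination}
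It is useful to know beforehand that $\rho\le d\,\Rcg$. Both sides are linear in $\rho$, so it is enough to consider $\rho=\ketbra{\psi}$. For any vector $\phi$, we insert $\sum_i\Pi_i=\one$ and apply the Cauchy--Schwarz inequality twice, using $p_i=V_ir_i$ and $\sum_iV_i=d$:
\begin{equation*}
|\langle\phi|\psi\rangle|\le\sum_i\sqrt{p_i\bra{\phi}\Pi_i\ket{\phi}}\le\sqrt{d\,\bra{\phi}\Rcg\ket{\phi}}\;.
\end{equation*}
This proves the claim, and hence $\Supp(\rho)\subseteq\Supp(\Rcg)$. It also gives $\rho-\Rcg\le(1-1/d)\rho$. Taking the trace against the projector onto the positive part of $\rho-\Rcg$, we find $T\le1-1/d$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} After cancelling $S(\rho)$, inequality~\eqref{eq:lower} reads
\begin{equation}\label{eq:means}
\sum_ip_i\ln r_i\le\tr{\rho\ln\Rcg}\;.
\end{equation}
Suppose that this is false, and choose numbers $a,b$ with $\tr{\rho\ln\Rcg}<a<b<\sum_ip_i\ln r_i$. Consider two alternative tests on $\rho^{\otimes n}$.
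\begin{enumerate}
\item Measure $\C$ on each copy, record $\ln r_i$, and accept if the average is at least $b$. Acceptance is described by the operator
\begin{equation*}
E:=\sum_{r_{i_1}\cdots\, r_{i_n}\ge e^{nb}}\Pi_{i_1}\otimes\cdots\otimes\Pi_{i_n}\;,\qquad0\le E\le\one\;.
\end{equation*}
\item Measure each copy in an eigenbasis of $\Rcg$, record the logarithm of the eigenvalue, and accept if the average is at most $a$. Acceptance is described by the spectral projector $P$ of $\Rcg^{\otimes n}$ for the eigenvalues not exceeding $e^{na}$. Put $Q:=\one-P$.
\end{enumerate}
In each test the records are independent and identically distributed. They are finite with probability one, because $r_i=0$ only if $p_i=0$, and $\Supp(\rho)\subseteq\Supp(\Rcg)$. Their means are the two sides of~\eqref{eq:means}. By the law of large numbers, as $n\to\infty$,
\begin{equation}\label{eq:lln}
\tr{\rho^{\otimes n}E}\to1\;,\qquad\tr{\rho^{\otimes n}Q}\to0\;.
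\end{equation}
On the other hand, dropping from the expansion of $\Rcg^{\otimes n}$ the terms that do not occur in $E$ gives
\begin{equation}\label{eq:markov}
\Rcg^{\otimes n}=\sum_{i_1,\dots,i_n}r_{i_1}\cdots r_{i_n}\;\Pi_{i_1}\otimes\cdots\otimes\Pi_{i_n}\ge e^{nb}E\;.
\end{equation}
Thus $PEP\le e^{-nb}P\Rcg^{\otimes n}P\le e^{-n(b-a)}\one$, and so
\begin{equation}\label{eq:exclusive}
E\le E+(P-Q)E(P-Q)=2PEP+2QEQ\le2e^{-n(b-a)}\one+2Q\;.
\end{equation}
Taking the expectation in $\rho^{\otimes n}$ and using~\eqref{eq:lln}, we obtain $1\le0$. This contradiction proves~\eqref{eq:lower}.

\medskip
\emph{Upper bound.} Let $\tau=\sum_x\tau_x\ketbra{x}$ be any invertible state, written in its eigenbasis. From $\ln t\le t-1$ we get
\begin{equation}\label{eq:gibbs}
S_\C(\rho)+\tr{\Rcg\ln\tau}=\sum_{i,x}\bra{x}\Pi_i\ket{x}\;r_i\ln\frac{\tau_x}{r_i}\le\sum_{i,x}\bra{x}\Pi_i\ket{x}\,(\tau_x-r_i)=1-1=0\;.
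\end{equation}
Now diagonalize $\rho=\sum_x\lambda_x\ketbra{x}$, fix $0<\epsilon\le1-1/d$, and, following~\cite{BCKLZ}, choose
\begin{equation*}
\tau_x:=(1-\epsilon)\,\lambda_x+\frac{\epsilon}{d-1}\,(1-\lambda_x)\;.
\end{equation*}
These numbers sum to one and satisfy $\tau_x\ge(1-\epsilon)\lambda_x$. They lie in the interval $[\frac{\epsilon}{d-1},1-\epsilon]$, being convex combinations of its endpoints. Hence, by~\eqref{eq:gibbs} and then~\eqref{eq:width},
\begin{align*}
S_\C(\rho)-S(\rho)&\le\sum_x\lambda_x\ln\frac{\lambda_x}{\tau_x}+\tr{(\rho-\Rcg)\ln\tau}\\
&\le-\ln(1-\epsilon)+T\ln\frac{(1-\epsilon)(d-1)}{\epsilon}\;.
\end{align*}
If $T>0$, Remark~\ref{rem:domination} allows the choice $\epsilon=T$, for which the last line equals $T\ln(d-1)+h(T)$. If $T=0$, let $\epsilon\to0$.
\end{proof}

The equality condition and the corollary that accompany the theorem in~\cite{BSS} follow as well, with no appeal to Petz's recovery theorem.

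\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, we have $S(\Rcg)\ge S_\C(\rho)\ge S(\rho)$. Moreover, $S_\C(\rho)=S(\rho)$ if and only if $\rho=\Rcg$.
\end{corollary}

\begin{proof}
For the first inequality, put $\tau=(1-\delta)\Rcg+\delta\one/d$ in~\eqref{eq:gibbs} and let $\delta\to0$. The rest follows from Theorem~\ref{thm:main} and Klein's inequality, which states that $D(\rho\|\sigma)\ge0$, with equality only for $\rho=\sigma$ (see, e.g.,~\cite{wehrl}).
\end{proof}

\section{Interpretation of the lower bound as an operator inequality}\label{sec:interpretation}

What does the argument with two tests replace? For a POVM $\{F_i\}$ and numbers $c_i>0$, the operator Jensen inequality for the logarithm states that
\begin{equation}\label{eq:jensen}
\sum_i(\ln c_i)\,F_i\le\ln\Big(\sum_ic_i\,F_i\Big)\;.
\end{equation}
The earlier short proof takes $F_i=\Pi_i$ and $c_i=r_i$, and evaluates both sides in the state $\rho$. This appears to use only a special case of~\eqref{eq:jensen}, since the ratios $r_i$ are tied to the state. In fact the special case is already the general one, as we show in Appendix~\ref{app:equivalence}.

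\begin{theorem}\label{thm:equivalence}
Let $\{F_i\}$ be a finite POVM with nonzero elements on a finite-dimensional space, let $c_i>0$, and let $\rho$ be an invertible state. The inequality obtained by evaluating~\eqref{eq:jensen} in $\rho$ is an instance of the lower bound~\eqref{eq:lower} on a larger finite-dimensional space.
\end{theorem}

Since invertible states are dense, the lower bound for all finite systems is equivalent to~\eqref{eq:jensen} for all finite systems. Our argument should therefore be compared with a proof of~\eqref{eq:jensen}. The standard one has three stages. One shows that the matrix inverse is operator convex. One then integrates resolvents to conclude that the logarithm is operator concave (see~\cite[Section~8.4]{tropp} for these two stages). Finally, one passes from scalar weights to operator weights~\cite{davis,choi}. The first and third stages can be merged into Choi's inequality for the inverse~\cite{choi}, but that inequality and the integral representation are still required.

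In Section~\ref{sec:main}, by contrast, the lower bound is proved without any inequality for matrix inverses or logarithms. The logarithm appears only because it turns the products in~\eqref{eq:markov} into sums. Equation~\eqref{eq:markov} is the usual proof of Markov's inequality, and all noncommutativity is handled by the parallelogram identity in~\eqref{eq:exclusive}, which gives the two-block case of the pinching inequality~\cite{hayashi}. As in~\cite{BSS}, we pass through many copies of the system. Here, though, every copy is measured separately, so the only limit theorem involved is the classical one.

\begin{remark}
The proof of~\eqref{eq:means} uses the relation $r_i=p_i/V_i$ only to ensure that the records are finite. With arbitrary $c_i>0$ in place of $r_i$, the same lines therefore prove~\eqref{eq:jensen} itself.
\end{remark}

\section{Conclusion}

We have proved both bounds of Buscemi, Schindler, and \v{S}afr\'anek, for all states and all coarse-grainings of a finite-dimensional system, from basic linear algebra, the inequality $\ln t\le t-1$, and the weak law of large numbers.

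The proof also explains why the lower bound holds. On $n$ copies, a typical sequence of outcomes has a probability-to-volume ratio of about $e^{-nS_\C(\rho)}$, and this ratio is the coefficient of the corresponding POVM element in $\Rcg^{\otimes n}$. A state that nearly always produces such outcomes cannot be concentrated on eigenspaces where $\Rcg^{\otimes n}$ is exponentially smaller. Hence $-\tr{\rho\ln\Rcg}\le S_\C(\rho)$, which is the recovery inequality.

\appendix

\section{Proof of Theorem~\ref{thm:equivalence}}\label{app:equivalence}

We add unoccupied dimensions, which changes the volumes but not the probabilities. Let $p_i:=\tr{F_i\rho}>0$. For a positive integer $N$, put
\begin{equation*}
K:=\frac{d+N}{\sum_jp_j/c_j}\;,\qquad w_i:=\frac1N\left(\frac{Kp_i}{c_i}-\tr{F_i}\right)\;.
\end{equation*}
Then $\sum_iw_i=1$, and all $w_i$ are positive if $N$ is large enough. For such $N$, the operators $\Pi_i:=F_i\oplus w_i\one_N$ form a POVM in dimension $d+N$.

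In the state $\rho\oplus0$, this POVM has probabilities $p_i$, volumes $V_i=Kp_i/c_i$, and ratios $r_i=c_i/K$. The coarse-grained state is block diagonal, with first block $K^{-1}\sum_ic_iF_i$. The lower bound, in the form~\eqref{eq:means}, therefore reads
\begin{equation*}
\sum_ip_i\ln c_i-\ln K\le\tr{\rho\,\ln\Big(\sum_ic_iF_i\Big)}-\ln K\;.
\end{equation*}
After cancelling $\ln K$, this is~\eqref{eq:jensen} evaluated in $\rho$.\qed

\end{document}
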